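# The price of time-uniformity is universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a confidence band for an empirical process is calibrated exactly at each sample size $n$, with error probability $\delta_n$. We determine the probability that it fails at some $n$. Up to a vanishing relative error, it is the probability that the one-sided test of a single Gaussian mean, run at the same times and levels, ever rejects. This holds uniformly over distributions, function classes, monitoring times and levels, throughout the moderate deviation range. No regularity of the levels, entropy condition or central limit theorem for the class is required. For slowly varying levels the probability is asymptotic to $1-\exp(-\sum_n\delta_n\log(1/\delta_n)/n)$. We apply the result to local Dvoretzky–Kiefer–Wolfowitz bands, whose exact quantiles then give time-uniform bands with asymptotically exact error probability, and to the conditional value at risk. Last, we extend it to bands whose shape changes slowly with time.

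## 1 Introduction

Let $U_n$ be the empirical distribution function of $n$ independent uniform variables. Dvoretzky, Kiefer and Wolfowitz (1956) and Massart (1990) bounded the tail of $\sup_u (U_n(u)-u)$. Maillard (2021) computed the exact law of the local supremum over an interval $[\underline u,\overline u]$, and Reeve (2024) gave a closed-form bound for it. At a fixed sample size, the exact radius $\epsilon_{[\underline u,\overline u]}(n,\delta)$ of a band of level $\delta$ is therefore available.

This exactness is lost when the band must hold for all $n$ at once. Maillard (2021) and Howard and Ramdas (2022) cut time into geometric epochs, apply the reflection inequality of James (1975), and take a union bound. Manole and Ramdas (2023) treat general convex functionals with reverse submartingales, and Clerico, Flynn and Rebeschini (2025) use betting. Cai, Hu and Ramdas (2026) combine a strong Gaussian approximation with a union bound over epochs. Each of these methods bounds the error probability from above. None determines it.

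Sharp results are known for particular statistics and regular boundaries. Examples are Darling and Erdős (1956) and Strassen (1967) for real sums, Chung (1949) for the Kolmogorov–Smirnov statistic, Dierickx and Einmahl (2018) for Euclidean norms, and Pickands (1969) and Albin (1992) for Gaussian processes. They rely on explicit tails or on Gaussian structure. For general empirical processes, the moderate deviation principles of Ledoux (1992) and Wu (1994) give only the logarithm of the tail.

**Repeated significance tests.** In clinical trials it is common to compute nominal levels for a Gaussian mean and reuse them for other statistics (Pocock, 1977; Jennison and Turnbull, 2000). This is natural for asymptotically normal statistics. A supremum is typically not asymptotically normal, and its tail depends on the whole geometry of the class. We show that the practice is nevertheless asymptotically exact for suprema. The geometry affects the quantiles at each time, but not the way errors accumulate over time.

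**Outline and contribution.** Section 2 states the universality theorem (Theorem 1) and an explicit formula for slowly varying levels (Theorem 2). Section 3 relates the formula to classical series and shows that both hypotheses are needed at the scale at which they are stated. Section 4 treats local bands and the conditional value at risk (CVaR). It also shows that the widening in Maillard's sequential tuning can be removed, and that his exponent is then optimal. Section 5 covers bands of varying shape. The main proofs are in the appendices.

## 2 Universal time-uniform calibration

Let $X,X_1,X_2,\dots$ be i.i.d. Let $\mathcal F$ be a countable class of measurable functions with $\mathbb Ef(X)=0$, whose envelope $H=\sup_f|f|$ is square integrable. Write $\|f\|^2=\mathbb Ef(X)^2$, assume $\sigma=\sup_f\|f\|>0$, and set
$$S_n(f)=\sum_{i\le n}f(X_i),\qquad Z_n=\sup_{f\in\mathcal F}S_n(f),\qquad E_n=\mathbb E\sup_{f\in\mathcal F}|S_n(f)|.$$
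This covers one-sided and two-sided bands, as well as norms of sums in any separable Banach space. The exact quantile is
$$z_n(\delta)=\inf\{x:\mathbb P(Z_n>x)\le\delta\}.$$

A *schedule* is a nonempty set $I$ of positive integers, finite or infinite, with levels $\delta_n=e^{-\beta_n}\in(0,1)$ for $n\in I$. Let $W$ be a standard Brownian motion and $\Phi$ the normal distribution function. We compare
$$\mathrm{Err}=\mathbb P\big(\exists n\in I: Z_n>z_n(\delta_n)\big)\quad\text{with}\quad \mathrm{Err}^G=\mathbb P\big(\exists n\in I: W(n)>\sqrt n\,\Phi^{-1}(1-\delta_n)\big).$$

**Definition.** A schedule is *$\kappa$-admissible* if for every $n\in I$,
$$n\sigma^2+E_n^2\le\kappa\, n\sigma^2\beta_n,\tag{A1}$$
$$\mathbb E\big[H^2\mathbf 1\{H^2>\kappa n\sigma^2/\beta_n\}\big]\le\sigma^2\delta_n^2.\tag{A2}$$

If $H\le b$, then (A2) holds as soon as $\beta_n\le\kappa n\sigma^2/b^2$. The two conditions then ask that $\sigma\sqrt{n\beta_n}$ be large compared with $E_n+\sigma\sqrt n$ and small compared with $n\sigma^2/b$. This is the moderate deviation range.

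**Theorem 1 (Universality).** *For every $\eta>0$ there is $\kappa>0$, depending on $\eta$ only, such that for every law of $X$, every class $\mathcal F$ and every $\kappa$-admissible schedule,*
$$(1-\eta)\,\mathrm{Err}^G\le\mathrm{Err}\le(1+\eta)\,\mathrm{Err}^G.$$

The error is relative, so the statement is informative however small $\mathrm{Err}^G$ is. No relation between levels at different times is assumed. Any Gaussian boundary $g$, whether a group sequential design or a mixture boundary, can thus be transferred to any class by taking $\delta_n=1-\Phi(g(n)/\sqrt n)$ at the admissible times. The proof does not give a numerical value for $\kappa$.

**Sketch of proof of Theorem 1.** Take $\sigma=1$, condition on $Z_N>x$, and put $\theta=x/N$. Exceedances cluster over about $\theta^{-2}$ steps, during which $Z$ moves by about $1/\theta$. This is far below the resolution of concentration inequalities.

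The key step (Lemma 7) shows that at this resolution $Z$ moves like the random walk of one function, its current maximizer. Read forward, this walk is centered. Read backward, it is a sample without replacement with drift $\theta$. The two descriptions are compatible only if the tail of $Z_N$ is locally exponential (Lemma 8).

It follows that every cluster is governed by the process
$$V(u)=e^{W(u)-u/2},\qquad u\ge0,$$
which appears in the Gaussian theories of Pickands (1969) and Brown and Resnick (1977). Finally, distinct clusters are nearly independent. This last part adapts Pickands' double sum method to arbitrary levels.

**Explicit price.** For regular schedules the common value has a simple form.

**Theorem 2 (Price of time-uniformity).** *For every $\eta>0$ there is $\kappa>0$ with the following property. Let the schedule be $\kappa$-admissible, with $I=\{n:m\le n\le M\}$, $2m\le M\le\infty$, and $|\beta_n-\beta_k|\le|\log(n/k)|$ on $I$. Then*
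$$1-\eta\le\frac{\mathrm{Err}}{1-\exp\big(-\sum_{n\in I}\delta_n\log(1/\delta_n)/n\big)}\le1+\eta.$$

In words, the look at time $n$ counts as $\log(1/\delta_n)/n$ independent tests, whatever the class.

## 3 Illustration of the results

**Classical series.** Consider a boundary $\sqrt n\,\varphi_n$. For the norm of a standard Gaussian walk in $\mathbb R^d$ we have $\delta_n\asymp\varphi_n^{d-2}e^{-\varphi_n^2/2}$, so the summand in Theorem 2 is of order $\varphi_n^de^{-\varphi_n^2/2}/n$. With the limiting Kolmogorov–Smirnov tail it is of order $\varphi_n^2e^{-2\varphi_n^2}/n$. These are the terms of the Kolmogorov–Erdős series in dimension $d$ and of Chung's series. Written in terms of levels, they coincide.

**The scale of (A1).** Fix $\gamma>0$ and let $\beta\to\infty$. Let $\mathcal F$ consist of the coordinates of a standard Gaussian vector of dimension $d=\lceil e^{\gamma\beta}\rceil$. Use the constant level $\delta=e^{-\beta}$ on $\{m,\dots,2m\}$, with $m$ sufficiently large. Since $E_n^2\le2n\log(2d)$, the schedule is $3\gamma$-admissible.

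The coordinates are independent, and each is tested at a level $\delta'\sim\delta/d$. Theorem 2 for one coordinate gives $\mathrm{Err}\sim d\delta'\log(1/\delta')\log2$, whereas $\mathrm{Err}^G\sim\delta\beta\log2$. The ratio tends to $1+\gamma$.

**The scale of (A2).** Take a simple random walk and $I=\{n\}$. Let $Y$ be binomial with parameters $(n,1/2)$ and let $j=\lceil(1/2+\gamma)n\rceil$, with $\gamma$ small. Then $\mathbb P(Y\ge j+1)\le(1-2\gamma)\mathbb P(Y\ge j)$. The level $\delta_n=(1-\gamma)\mathbb P(Y\ge j)$ is $3\gamma^2$-admissible for large $n$, and it gives $\mathrm{Err}\le(1-\gamma)\mathrm{Err}^G$.

Hence the constant in each of (A1) and (A2) must tend to zero with $\eta$.

## 4 Application to local bands and the CVaR

Fix $[\underline u,\overline u]\subset[0,1]$ with $q=\max_{u\in[\underline u,\overline u]}u(1-u)>0$. Let $\Delta_n$ be the supremum over this interval of $U_n(u)-u$, of $u-U_n(u)$, or of $|U_n(u)-u|$. Let $\epsilon(n,\delta)$ be its exact upper $\delta$-quantile. In the one-sided cases it can be computed from the formulas of Maillard (2021).

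**Corollary 3 (Time-uniform local bands).** *For every $\eta>0$ there are $C,\alpha_0>0$, independent of the interval, such that the following hold.*

*(i) If $C\le\beta_n\le nq/C$ on $I$, the conclusion of Theorem 1 holds for $\mathrm{Err}=\mathbb P(\exists n\in I:\Delta_n>\epsilon(n,\delta_n))$. So does that of Theorem 2, for the schedules considered there.*

*(ii) Let $h$ be a probability density on $[0,\infty)$ with $-\frac23h\le h'\le0$, and let $0<\alpha\le\alpha_0$. For $n\ge m$, define $\beta_n>1$ by $\beta_ne^{-\beta_n}=\alpha h(\log(n/m))$. If $mq\ge C\beta_m$, then*
$$(1-\eta)\alpha\le\mathbb P\big(\exists n\ge m:\Delta_n>\epsilon(n,e^{-\beta_n})\big)\le(1+\eta)\alpha.$$

*Proof.* (i) The class consists of functions $\pm(\mathbf 1\{\cdot\le u\}-u)$ with $u$ rational or an endpoint, so $\sigma^2=q$ and $H\le1$. The process $n(U_n(u)-u)/(1-u)$ is a martingale in $u$. For $v\le1/2$, Doob's inequality gives
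$$\mathbb E\sup_{u\le v}n|U_n(u)-u|\le2\sqrt{nv/(1-v)}\le4\sqrt{nv(1-v)}.$$
By symmetry about $1/2$ we get $E_n\le8\sqrt{nq}$, so the schedule is $(65/C)$-admissible.

(ii) We have $h\le2/3$, so all $\beta_n$ are large. As a function of $\log n$, $\beta_n$ has derivative in $[0,1]$. In particular $\beta_n/n\le\beta_m/m$. The series in Theorem 2 lies between $\alpha$ and $\alpha(1+1/m)$. Apply (i) with a smaller $\eta$. ∎

For $h(t)=2/((t+e^2)\log^2(t+e^2))$, the radius is asymptotic to $\sqrt{2q\log\log n/n}$. This is the smallest constant that the law of the iterated logarithm allows.

Now let $X\ge0$ have a continuous distribution function $F$, with empirical version $F_n$. At risk level $a$, we have $\mathrm{CVaR}_a=a^{-1}\int_0^\infty(a-F(x))_+dx$. Take $\Delta_n=\sup_{u\le a}(u-U_n(u))$ and the radii $\epsilon_n$ of (ii). If $\Delta_n\le\epsilon_n$, then $\min(F,a)\le F_n+\epsilon_n$. So with probability at least $1-(1+\eta)\alpha$,
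$$\mathrm{CVaR}_a\ge\frac1a\int_0^\infty(a-F_n(x)-\epsilon_n)_+\,dx\qquad\text{for all }n\ge m.$$

**Cumulative control of sequential deviations.** In bandit problems the band is used in round $t$ at a random sample size $N_t\le t$, and one wants $o(\log T)$ expected failures in $T$ rounds. Maillard (2021) obtains this with a widened radius at level $\delta(t)=1/(t\log^\xi t)$, for $\xi>2$.

**Corollary 4 (Sharp tuning).** *For a fixed interval and any real $\xi$, as $t\to\infty$,*
$$\mathbb P\big(\exists n\le t:\Delta_n>\epsilon(n,\delta(t))\big)\sim\frac{(\log t)^{2-\xi}}t.$$
*Thus, with no widening, the expected number of failures in $T$ rounds is $o(\log T)$ for all choices of stopping times $N_t\le t$ if and only if $\xi>2$.*

*Proof.* Let $\beta=\log(1/\delta(t))\sim\log t$ and $m=\lceil\beta\log\log t\rceil$. By Corollary 3(i), the times in $[m,t]$ contribute $(1+o(1))\delta(t)\beta\log t$. Earlier times contribute at most $m\delta(t)$, which is negligible. The first failure time, truncated at $t$, attains this probability. Sum over $t\le T$. ∎

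## 5 Bands whose shape changes with time

Let $w_n:\mathcal F\to(0,\infty)$ be weights. At time $n$, define $Z_n,z_n,\sigma,H,E_n$, and hence admissibility, from the class $\{f/w_n(f):f\in\mathcal F\}$.

**Theorem 5 (Varying shapes).** *Theorems 1 and 2 remain true in this setting, provided that*
$$|\log(w_n(f)/w_k(f))|\le\kappa|\log(n/k)|\qquad\text{for all }f\in\mathcal F\text{ and }n,k\in I.$$

An example is the variance-adaptive band $n\,\mathrm{kl}(U_n(u),u)\le\lambda_n$ on a fixed compact subinterval of $(0,1)$, where $\mathrm{kl}$ is the Bernoulli divergence. Put $r_n=\lambda_n/n$. By the inverse function theorem, the two half-widths at $u$ are $\sqrt{2r_nu(1-u)}\,e^{g_\pm(u,\sqrt{r_n})}$, where $g_\pm$ is smooth for small values of its second argument.

Take the weights $\sqrt{u(1-u)}\,e^{g_\pm(u,\sqrt{r_n})}$. If $|\log(\lambda_n/\lambda_k)|\le|\log(n/k)|$, then $|\sqrt{r_n}-\sqrt{r_k}|\le\sup_j\sqrt{r_j}\,|\log(n/k)|$. So Theorem 5 applies when $\inf_n\lambda_n$ is large and $\sup_nr_n$ is small. Here $\delta_n$ is the error probability of the band at time $n$, and $\beta_n\sim\lambda_n$ by (2) below.

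## Appendix A. Proofs of the main results

By homogeneity we take $\sigma=1$. We argue along an arbitrary sequence of laws, classes and parameters, whose index is omitted. Limits refer to this sequence, and inequalities are claimed for all its sufficiently late terms. Because the sequence is arbitrary, each statement is uniform in the parameters that it leaves free. The letters $c,C$ denote positive absolute constants.

### A.1 Tools

We use three published results.

**(T)** (Klein and Rio, 2005, Theorem 1.1.) Let $Y$ be the maximum of finitely many sums $\sum_i\phi_i(X_i)$, each of variance at most $v$, whose terms are centered and bounded by $b$. Then for $y>0$,
$$\mathbb P(Y\ge\mathbb EY+y)\le\exp\big(-y^2/(2v+4b\,\mathbb EY+3by)\big).$$

**(K)** (Kolmogorov; Ledoux and Talagrand, 1991, Lemma 8.1.) For each $\gamma>0$ there is $K_\gamma$ with the following property. If $\phi$ is centered, $|\phi|\le b$, $v=k\|\phi\|^2$ and $K_\gamma\sqrt v\le y\le v/(K_\gamma b)$, then $\mathbb P(S_k(\phi)>y)\ge\exp(-(1+\gamma)y^2/(2v))$.

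**(S)** Let $D$ be the sum of $k$ values drawn without replacement from a list bounded by $b$, with mean $\bar a$ and variance $v$. Then $\operatorname{Var}D\le kv$. By Hoeffding (1963, Theorem 4), Bernstein's inequality applies:
$$\mathbb P\big(\pm(D-k\bar a)>\sqrt{2kvt}+bt\big)\le e^{-t}.$$
If the sampling fraction and $b^2/(kv)$ tend to $0$, then $(D-k\bar a)/\sqrt{kv}$ is asymptotically standard normal (Hájek, 1960).

In Sections A.2 and A.3, the class $\mathcal F$ is finite and $H\le b$. Let $f_n$ maximize $S_n$, with ties broken by a fixed order. Then $f_n$ is a symmetric function of $X_1,\dots,X_n$.

For a pair $(N,x)$ with $x>0$, put $\theta=x/N$ and $L=x^2/N$. Call the pair *regular* if
$$L\to\infty,\qquad E_N=o(x),\qquad\theta b\to0.$$
Since $b\ge1$, this implies $\theta\to0$. Since $E_n$ is nondecreasing and subadditive, regularity survives multiplying $N$ and $x$ by factors bounded away from $0$ and $\infty$.

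Let $(N,x)$ be regular and fix $a,v>0$. If $Y$ is as in (T), with terms $O(b)$, variances at most $vN$ and $\mathbb EY=o(x)$, then
$$\mathbb P(Y\ge ax)\le\exp\big(-(a^2/(2v)-o(1))L\big).\tag1$$
Together with (K), this gives
$$\mathbb P(Z_N>x)=e^{-(1/2+o(1))L}.\tag2$$

### A.2 Stability of the maximizer

Let $(N,x)$ be regular, $\mathbb Q=\mathbb P(\,\cdot\mid Z_N>x)$ and $N_0=\lceil N/2\rceil$.

**Lemma 6.** *For $\rho\in(0,1/4]$ there is $\gamma=\gamma(\rho)>0$ such that, for each $n\in[N/2,N]$, the following hold with $\mathbb Q$-probability at least $1-e^{-\gamma L}$:*

*(a) $Z_N\le(1+\rho)x$ and $\|f_N\|\ge1-\rho$;*

*(b) $\|f_n-f_N\|\le\rho$;*

*(c) $(S_N-S_{N_0})(\phi-\phi')\le2\rho x$ for all $\phi,\phi'\in\mathcal F$ with $\|\phi-\phi'\|\le\rho$;*

*(d) $|N^{-1}\sum_{i\le N}\phi(X_i)^2-\|\phi\|^2|\le\rho^2$ for all $\phi\in\mathcal F\cup(\mathcal F-\mathcal F)$.*

*Proof.* By (2), it suffices to show that each failure, intersected with $\{Z_N>x\}$, has probability at most $e^{-(1/2+2\gamma)L}$.

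For (a), apply (1) to $\mathcal F$ and to $\{\phi:\|\phi\|<1-\rho\}$. For (c), apply it with $a=2\rho$ and $v=\rho^2$.

For (b), consider the sums $S_n((\phi+\phi')/2)+(S_N-S_n)(\phi)$ over pairs with $\|\phi-\phi'\|>\rho$. By the parallelogram law their variances are at most $N(1-\rho^2/8)$. At $(\phi,\phi')=(f_N,f_n)$ the sum is at least $Z_N$. Apply (1) with $a=1$.

For (d), symmetrization and contraction bound the expected supremum of $|\sum_i(\phi(X_i)^2-\|\phi\|^2)|$ by $CbE_N=o(N)$. The terms are $O(b^2)$ and the variances are $O(b^2N)$. So (T) gives the bound $\exp(-c\rho^4N/b^2)$, and $N/b^2=L/(\theta b)^2\gg L$. ∎

For $k\le N/2$ write $D=S_N-S_{N-k}$. By the definition of the maximizers,
$$D(f_{N-k})\le Z_N-Z_{N-k}\le D(f_N).\tag3$$
The next lemma shows that the two sides nearly agree. This does not follow from (b) alone, because $f_N$ depends on the last $k$ observations and $\mathbb Q$ conditions on a rare event.

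**Lemma 7 (Stability).** *For $\eta,s_0>0$ there is $\gamma=\gamma(\eta,s_0)>0$ such that, for all $k\le N/2$ with $s=k\theta^2\ge s_0$,*
$$\mathbb Q\big(\theta D(f_N-f_{N-k})>\eta s\big)\le\eta e^{-s}+e^{-\gamma L}.$$

*Proof.* Write $f=f_N$, $g=f_{N_0}$ and $h=f_{N-k}$. Choose $\Gamma\ge1$ with $4\Gamma\sqrt{s_0}\ge K_1$ and $3e^{-(\Gamma-1)s_0}\le\eta$. Then choose $\rho\le1/4$ with
$$10\rho\Gamma\le\eta/2,\qquad\eta^2/(33\rho^2)\ge64\Gamma^2+\Gamma.$$
We discard the exceptional events of Lemma 6 for $n=N_0$ and $n=N-k$. They account for the term $e^{-\gamma L}$.

*Step 1: comparing $f$ with $g$.* Condition on $X_1,\dots,X_{N_0}$ and on the unordered values $X_{N_0+1},\dots,X_N$. This determines $f$, $g$ and $Z_N$. Then $D(f-g)$ is a sum drawn without replacement from a list of at least $N/3$ values. By (b), (c) and (d), the list has mean at most $6\rho\theta$ and variance at most $6\rho^2$. By (S), except with $\mathbb Q$-probability $e^{-\Gamma s}$,
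$$\theta D(f-g)\le6\rho s+\rho s\sqrt{12\Gamma}+2\theta b\Gamma s\le10\rho\Gamma s\le\eta s/2.$$

*Step 2: the process is already high at time $N-k$.* Condition instead on the whole unordered sample. The list $(f(X_i))_{i\le N}$ has mean at most $(1+\rho)\theta$ and variance at most $2$. By (S), $\theta D(f)\le4\Gamma s$ except with $\mathbb Q$-probability $e^{-\Gamma s}$. By (3), (a) and (b), the event
$$\Omega=\{Z_{N-k}>x-4\Gamma k\theta,\ \ \|h\|\ge1/2,\ \ \|g-h\|\le2\rho\}$$
then holds. It depends only on $X_1,\dots,X_{N-k}$.

*Step 3: comparing $g$ with $h$.* Work under $\mathbb P$, conditionally on $X_1,\dots,X_{N-k}$, on the event $\Omega$. If $D(h)>4\Gamma k\theta$, then $Z_N>x$. So (K), with $\gamma=1$, gives
$$\mathbb P(Z_N>x)\ge e^{-64\Gamma^2s}\,\mathbb P(\Omega).$$
The sum $\theta D(g-h)$ has conditional variance at most $4\rho^2s$, and its terms are bounded by $2\theta b\to0$. By Bernstein's inequality,
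$$\mathbb P\big(\Omega\cap\{\theta D(g-h)>\eta s/2\}\big)\le e^{-\eta^2s/(33\rho^2)}\,\mathbb P(\Omega).$$
Dividing the two bounds shows that this event has $\mathbb Q$-probability at most $e^{-\Gamma s}$.

The three steps cost at most $3e^{-\Gamma s}\le\eta e^{-s}$ in total. ∎

### A.3 A ratio limit theorem

**Lemma 8.** *If $(n,x)$ is regular, $\theta=x/n$, $k\theta^2\to s\in\mathbb R$ and $a\in\mathbb R$, then*
$$\frac{\mathbb P(Z_{n+k}>x+a/\theta)}{\mathbb P(Z_n>x)}\to e^{s/2-a}.$$

*Proof.* It suffices to treat $s>0$, since in general both probabilities can be compared with one at an earlier time. Put
$$N=n+k,\qquad A=\{Z_n>x\},\qquad B=\{Z_N>x+a/\theta\},\qquad\xi=\theta D(f_n).$$
The pair defining $B$ is regular, and its slope is $(1+o(1))\theta$.

Given $A$, we have $\|f_n\|\to1$ in probability by Lemma 6, and the last $k$ observations are independent of the past. So $\xi$ converges in law to $\nu_0=\mathcal N(0,s)$.

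Given $B$, Lemma 7 and (3) show that $\xi$ and $\theta(Z_N-Z_n)$ both equal $\theta D(f_N)+o_P(1)$. By (a) and (d), the list $(f_N(X_i))_{i\le N}$ has mean $(1+o_P(1))\theta$ and variance $1+o_P(1)$. By (S), $\xi$ converges in law to $\nu_1=\mathcal N(s,s)$.

Fix $\zeta>0$. For $J=(a,a+\zeta)$, (3) gives $A\cap\{\xi\in J\}\subset B$. Hence
$$\mathbb P(A)\,\nu_0(J)\le(1+o(1))\,\mathbb P(B)\,\nu_1(J).$$
For $J=(a-2\zeta,a-\zeta)$ we have $B\cap\{\xi\in J\}\cap\{\theta(Z_N-Z_n)\le\xi+\zeta\}\subset A$. Hence
$$\mathbb P(B)\,\nu_1(J)\le(1+o(1))\,\mathbb P(A)\,\nu_0(J).$$
Since $d\nu_1/d\nu_0(y)=e^{y-s/2}$, letting $\zeta\to0$ gives $\mathbb P(A)/\mathbb P(B)\to e^{a-s/2}$. ∎

By monotonicity, the convergence is locally uniform in $a$. Let $\delta=e^{-\beta}$, with $(n,\sqrt{2n\beta})$ regular. From (2) and Lemma 8 we obtain, for bounded $a$ and $k\theta^2$,
$$z_n(\delta)\sim\sqrt{2n\beta},\qquad\mathbb P(Z_n>z_n(\delta))\sim\delta,\qquad z_{n+k}(e^a\delta)=z_n(\delta)+\frac{k\theta^2/2-a+o(1)}\theta.\tag4$$

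### A.4 Joint behavior of the errors

We return to general classes. Write $A_n(d)=\{Z_n>z_n(d)\}$ and $A_n=A_n(\delta_n)$.

We use two facts about $V$. First, $V(u+\cdot)/V(u)$ is a copy of $V$ independent of the past, and $\mathbb EV(u)=1$. So $\mathbb E\max_kd_kV(u_k)$ is unchanged by a common shift of the $u_k$. Second, for fixed $R$, dominated convergence gives
$$\omega(a)=\mathbb E\sup\{|V(u)-V(v)|:u,v\in[0,R],\ |u-v|\le a\}\to0\quad\text{as }a\to0.$$

**Proposition 9.** *Consider $\kappa$-admissible schedules with $\kappa\to0$.*

*(P1) Fix $R$. Let $J\subset I$ have largest level $\delta=e^{-\beta}$, and suppose that $u_k=2\beta\log(k/\min J)\le R$ on $J$. Then*
$$\mathbb P\Big(\bigcup_{k\in J}A_k\Big)=\mathbb E\max_{k\in J}\delta_kV(u_k)+o(\delta).$$

*(P2) If $N/2\le n<N$ and $\beta_n\sim\beta_N$, then $\mathbb P(A_n\cap A_N)\le C(\delta_n+\delta_N)(n/N)^{c\beta_N}$.*

*(P3) If $n<N/2$ and $\beta_n\sim\beta_N$, then $\mathbb P(A_n\cap A_N)\le\delta_N^{1.1}$.*

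*(P4) Let $m=o(n/\beta_n)$, and let $A_n'$ be the event $A_n$ with $X_1,\dots,X_m$ replaced by independent copies. Then $\mathbb P(A_n\triangle A_n')=o(\delta_n)$.*

*Proof.* **Reduction to finite bounded classes.** Fix $n\in I$ with level $\delta=e^{-\beta}$, and put $b=\sqrt{\kappa n/\beta}$. By (A1) we have $\kappa\beta\ge1$, so $b\ge\sqrt n/\beta$. By (A2),
$$\mathbb P\big(\max_{i\le3n}H(X_i)>b\big)\le3\beta^2\delta^2,\qquad3n\,\mathbb E[H\mathbf 1\{H>b\}]\le3\beta\sqrt n\,\delta^2.$$
Replace each $f$ by $f\mathbf 1\{H\le b\}$ minus its mean, and pass to a sufficiently large finite subclass. The new class is bounded by $2b$ and has $\tilde\sigma\to1$ and $\tilde E_n=o(\sqrt{n\beta})$. Outside an event of probability at most $\delta^{3/2}$,
$$\max_{k\le3n}|Z_k-\tilde Z_k|\le\sqrt n/\beta=o(\sqrt{n/\beta}).$$

Let $k\in[n/3,3n]$ and $\log(1/d)\sim\beta$. Relation (4) applies to the new class at time $k$ and level $d$, and $\delta^{3/2}=o(d)$. So (4) also holds for the original class. For every fixed $a>0$, outside the exceptional event,
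$$\tilde A_k(e^{-a}d)\subset A_k(d)\subset\tilde A_k(e^ad).\tag5$$

For (P1), apply this at a time of largest level. Levels below $a\delta$ are raised to $a\delta$ for the upper bound and dropped for the lower bound, and then $a\to0$. For (P2), apply it at the time of larger level and note that $\delta^{3/2}\le\delta(n/N)^{\beta/2}$. For (P3), apply it separately at $n$ and at $N$. For (P4), apply it to both samples. We may therefore assume that the classes are finite and bounded.

**(P1) for a bounded number of times.** Choose $n<\min J$ with $2\beta\log(\min J/n)\to1$. Put $x=z_n(\delta)$ and $\theta=x/n$, and write $J=\{n_j\}$. Along a subsequence, $\theta^2(n_j-n)\to s_j\ge1$ and $\delta_{n_j}/\delta\to c_j$. Indices with $c_j=0$ can be dropped. By (4), the threshold at time $n_j$ is
$$x_j=x+(y_j+o(1))/\theta,\qquad\text{where }e^{s_j/2-y_j}=c_j.$$

The event $\{S_{n_j}(f_n)>x_j\}$ is contained in $A_{n_j}$. Given $A_{n_j}$, the gap $\theta(Z_{n_j}-S_{n_j}(f_n))$ tends to $0$ in probability by Lemma 7 and (3). The overshoot $\theta(Z_{n_j}-x_j)$ is asymptotically exponential by Lemma 8. So the two events differ by $o(\delta)$ in probability.

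Fix $K$ and let $A=\{Z_n>x-K/\theta\}$. By Lemma 8, $\mathbb P(A)\sim e^K\delta$, and given $A$ the variable $\theta(Z_n-x)+K$ is asymptotically exponential. Given $A$, the increments $\theta(S_{n_j}-S_n)(f_n)$ converge jointly to the $W(s_j)$, independently of this variable. Therefore
$$\delta^{-1}\,\mathbb P\Big(A\cap\bigcup_jA_{n_j}\Big)\to\int_{-K}^\infty e^{-v}\,\mathbb P\big(\exists j:v+W(s_j)>y_j\big)\,dv.$$
As $K\to\infty$, the right side increases to $\mathbb E\max_je^{W(s_j)-y_j}=\mathbb E\max_jc_jV(s_j)$. For a single index this limit is $c_j$, which is also $\lim\mathbb P(A_{n_j})/\delta$. So the restriction to $A$ is negligible for large $K$, and the claim follows.

**(P1) in general.** Split $[0,R]$ into intervals of a small length $a$. Keeping one time of largest level in each interval gives the lower bound, up to $\delta\omega(a)+o(\delta)$.

For the upper bound we use a reflection argument in the manner of James. In interval $i$, let $r_i$ be the last time of $J$, and let $d_i$ be the maximum of $a\delta$ and the levels there. Put $\zeta=a^{1/3}$. By (4), every $k\in J$ in interval $i$ satisfies
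$$z_k(\delta_k)\ge z_{r_i}(e^{a+\zeta}d_i)+\zeta/\theta.$$
Condition on the first $k$ at which $A_k$ occurs and on the data up to that time. By Chebyshev's inequality, $\theta(S_{r_i}-S_k)(f_k)\ge-\zeta$ with probability at least $1-2a/\zeta^2=1-2\zeta$. Hence
$$(1-2\zeta)\,\mathbb P\Big(\bigcup_{k\in J}A_k\Big)\le\mathbb P\Big(\bigcup_iA_{r_i}(e^{a+\zeta}d_i)\Big).$$
By the previous case, the right side is at most
$$e^{a+\zeta}\Big(\mathbb E\max_k\delta_kV(u_k)+\delta\omega(a)+a\delta\,\mathbb E\sup_{[0,R]}V\Big)+o(\delta).$$
Let $a\to0$.

**(P2).** Raise both levels to their maximum $\delta$. Put $x=z_N(\delta)$, $k=N-n$ and $s=k\theta^2$, so that $\frac L2\log(N/n)\le s\le L$. It suffices to prove $\mathbb Q(A_n(\delta))\le Ce^{-cs}$ for $s\ge1$.

For $m\in[n,N]$ let $x_m=x-\frac34(N-m)\theta$. Then $\theta_m=x_m/m\in[\theta,5\theta/4]$. Split $[n,N]$ into steps of lengths $l$ with $l\theta^2\in[1/2,3]$. On each step, Lemma 8 gives
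$$\frac{\mathbb P(Z_{m+l}>x_{m+l})}{\mathbb P(Z_m>x_m)}=\exp\Big(l\theta_m\big(\tfrac12\theta_m-\tfrac34\theta\big)+o(1)\Big)\le e^{-1/20}.$$
So $\mathbb P(Z_n>x_n)>\delta$, which means that $z_n(\delta)>x_n$. On $A_n(\delta)$ we therefore have
$$\theta(Z_N-Z_n)<\theta(Z_N-x)+3s/4.\tag6$$

Each of the following fails with $\mathbb Q$-probability at most $Ce^{-cs}$:

- $\theta(Z_N-x)\le s/16$. Indeed, by Lemma 8 the tail at least halves with each step of $1/\theta$ between $x$ and $2x$.
- $\theta D(f_N)\ge15s/16$. This follows from (S), as the list has mean at least $\theta$ and, by (d), variance at most $2$.
- $\theta D(f_N-f_n)\le s/16$. This is Lemma 7.

When all three hold, (3) gives $\theta(Z_N-Z_n)\ge14s/16$, which contradicts (6).

**(P3).** The classes at the two times may differ here. Let $\beta=\beta_N$, and let $Y$ be the maximum of $S_n(\phi)/\sqrt n+S_N(\phi')/\sqrt N$ over all pairs. The terms are $o(\beta^{-1/2})$, the variances are at most $2+\sqrt2$, and $\mathbb EY=o(\sqrt\beta)$. On $A_n\cap A_N$ we have $Y\ge(2-o(1))\sqrt{2\beta}$. By (T), the probability is at most $\exp(-(4/(2+\sqrt2)-o(1))\beta)$, and $4/(2+\sqrt2)>1.17$.

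**(P4).** With primes denoting the modified sample, $Z_n'\ge Z_n-S_m(f_n)+S_m'(f_n)$. Condition on $A_n$ and note that $m\theta^2\to0$. Then $\theta S_m(f_n)\to0$ in probability by (S) and Lemma 6, and $\theta S'_m(f_n)\to0$ in probability by Chebyshev's inequality. The overshoot is asymptotically exponential, so $\mathbb P(A_n'\mid A_n)\to1$. Since $\mathbb P(A_n')=\mathbb P(A_n)$, the claim follows. ∎

### A.5 From clusters to arbitrary schedules

**Proposition 10.** *To each finite schedule one can attach a number $\Lambda>0$, depending only on the levels and the ratios of the times, with the following property. If $\min_I\beta_n\to\infty$ and (P1)–(P4) hold, then $\mathrm{Err}\sim1-e^{-\Lambda}$.*

*Proof.* **Step 1: a clock.** Put $t_n=\log(n/\min I)$ and
$$\bar\beta(t)=\min_{n\in I}(\beta_n+|t-t_n|),\qquad s_n=2\int_0^{t_n}\bar\beta(t)\,dt,\qquad I^*=\Big\{n\in I:\beta_n\le\bar\beta(t_n)+\sqrt{\bar\beta(t_n)}\Big\}.$$
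The function $\bar\beta$ is 1-Lipschitz. Hence, for $n,k\in I^*$ with $|t_n-t_k|\le2\log\beta_n$,
$$\beta_k\sim\beta_n,\qquad s_n-s_k=(2+o(1))\beta_n\log(n/k).\tag7$$
In particular, (P1) holds with $s_k$ in place of $u_k$ for subsets of $I^*$ of bounded $s$-diameter.

A *cell* is a set $\{n\in I^*:l\le s_n<l+1\}$ with $l$ an integer. For $J\subset I^*$, let $\mu(J)$ be the sum over cells of the largest level of $J$ in the cell, and let
$$\Lambda(J)=\mathbb E\max_{n\in J}\delta_nV(s_n).$$
We define $\Lambda=\Lambda(I^*)$.

**Step 2: times outside $I^*$ are negligible.** For integers $j$ and $p$, consider the times with $t_n\in[j,j+1)$ and $\beta_n\in[p,p+1)$. Splitting $[j,j+1)$ into $p+1$ equal pieces and using (P1), we see that they contribute at most $Cpe^{-p}$. Outside $I^*$ we have $p\ge\bar\beta(j)+\frac12\sqrt{\bar\beta(j)}$. So these times contribute $o(\sum_{j\ge0}e^{-\bar\beta(j)})$ in total.

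If $n$ attains the minimum defining $\bar\beta(j)$, then $\beta_n=\bar\beta(t_n)$. Thus $n\in I^*$ and $e^{-\bar\beta(j)}=\delta_ne^{-|j-t_n|}$. Grouping the $j$ by the cell of $n$ gives $\sum_je^{-\bar\beta(j)}\le C\mu(I^*)$. Removing $I\setminus I^*$ therefore changes $\mathrm{Err}$ by $o(\mu(I^*))$.

**Step 3: the main estimate.** We claim that for any $J\subset I^*$, with $\mu=\mu(J)$,
$$\mathbb P\Big(\bigcup_{n\in J}A_n\Big)=1-e^{-\Lambda(J)}+o(\mu).\tag8$$
Fix integers $p$ and $T$. In each $s$-interval $[i/p,(i+1)/p)$, keep one time of $J$ of largest level. This lowers $\Lambda(J)$ by at most $\omega(1/p)\mu$. By (P1), applied to each cell before and after thinning, it lowers the probability by at most $(\omega(1/p)+o(1))\mu$.

List the remaining times as $n_1<n_2<\cdots$, and index $A,\delta,\beta,s$ by $i$ accordingly. Note that $\sum_i\delta_i\le p\mu$. For a given $i$, call $j<i$ *close* if $s_i-s_j\le T$, *remote* if $n_j\le n_i/\beta_i^2$, and *intermediate* otherwise. By (7), only $O(p\beta_i\log\beta_i)$ indices $j<i$ are not remote. Then (P2) and (P3) give
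$$\sum_i\ \sum_{j\text{ intermediate}}\mathbb P(A_i\cap A_j)\le Cp^2e^{-cT}\mu+o(\mu).\tag9$$

Let $Y_i$ be the event that $A_i$ occurs and no close $A_j$ does. Let $G_i$ be the event that no remote $A_j$ occurs. Let $\pi_i$ be the probability that none of $A_1,\dots,A_i$ occurs. Put $\delta_i^*=\delta_i+\sum_{j\text{ close}}\delta_j$, so that $\sum_i\delta_i^*\le p^2(T+2)\mu$. We have three estimates.

- By (P1), applied with and without $i$, $\mathbb P(Y_i)=\lambda_i+o(\delta_i^*)$. Here $\lambda_i=\mathbb E(\delta_iV(s_i)-\max_{j\text{ close}}\delta_jV(s_j))_+\le\delta_i$, with $\max\emptyset=0$.
- By (P4), $\mathbb P(Y_i\cap G_i)=\mathbb P(Y_i)\mathbb P(G_i)+o(\delta_i^*)$. Indeed, resampling the first $\lfloor n_i/\beta_i^2\rfloor$ observations makes $Y_i$ independent of $G_i$.
- By a union bound over the indices that are not remote, $\mathbb P(G_i)=\pi_{i-1}+o(1)$.

The difference $\pi_{i-1}-\pi_i$ equals $\mathbb P(Y_i\cap G_i)$ up to the inner sum in (9). Therefore
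$$\pi_i=e^{-\lambda_i}\pi_{i-1}+e_i,\qquad\sum_i|e_i|\le Cp^2e^{-cT}\mu+o(\mu).$$
So the last $\pi_i$ differs from $\exp(-\sum_i\lambda_i)$ by at most $\sum_i|e_i|$.

If the maximum in $\lambda_i$ ran over all $j<i$, the sum would telescope to $\mathbb E\max_i\delta_iV(s_i)$. Now $(x-y)_+-(x-\max(y,z))_+\le\min(x,z)$ for $x,y,z\ge0$, and
$$\mathbb E\min\big(\delta_iV(s_i),\delta_jV(s_j)\big)\le\sqrt{\delta_i\delta_j}\ \mathbb E\sqrt{V(s_i)V(s_j)}=\sqrt{\delta_i\delta_j}\,e^{-|s_i-s_j|/8}.\tag{10}$$
So this change affects $\sum_i\lambda_i$ by at most $Cp^2e^{-T/8}\mu$. Letting $T\to\infty$ and then $p\to\infty$ proves (8).

**Step 4: relative error.** For an integer $R$, some residue class of cells modulo $R$ carries at least $\mu(J)/R$. Keep one time of largest level in each of these cells. A maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. By (10), a large absolute $R$ gives $\Lambda(J)\ge c\mu(J)$.

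Along a subsequence on which $\mu(I^*)$ is bounded, this bound, Step 2 and (8) give $\mathrm{Err}\sim1-e^{-\Lambda}$.

If instead $\mu(I^*)\to\infty$, then $\Lambda\to\infty$. For any $K$, apply (8) to a union of cells $J$ with $\mu(J)\in[K,K+1]$. This gives $\mathrm{Err}\ge1-e^{-cK}-o(1)$, so $\mathrm{Err}\to1$. ∎

### A.6 Proofs of Theorems 1 and 2

By monotone convergence, it suffices to treat finite $I$. It also suffices to show that the ratios tend to $1$ along every sequence with $\kappa\to0$.

*Proof of Theorem 1.* Propositions 9 and 10 give $\mathrm{Err}\sim1-e^{-\Lambda}$.

Now take $X$ standard normal and $\mathcal F=\{\mathrm{id}\}$, and multiply all times by a large integer. By Brownian scaling, the error probability of this model is exactly $\mathrm{Err}^G$. Its schedule is $2\kappa$-admissible: (A1) holds because $\kappa\beta_n\ge1$, and (A2) holds once the multiplier is large enough. The number $\Lambda$ is unchanged. Hence $\mathrm{Err}^G\sim1-e^{-\Lambda}$ as well. ∎

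*Proof of Theorem 2.* We show that $\Lambda\sim\Sigma$, where $\Sigma=\sum_{n\in I}\delta_n\beta_n/n$. Here $\bar\beta(t_n)=\beta_n$ and $I^*=I$. Since $\mathbb EH^2\ge1$, (A2) forces $\beta_n/n\to0$. So $s_{n+1}-s_n\sim2\beta_n/n\to0$, while $s_M\to\infty$.

A change of measure at the hitting time of $y>0$ gives
$$\mathbb P\big(\sup_{u\le T}V(u)>e^y\big)=e^{-y}\,\mathbb P\big(\sup_{u\le T}(W(u)+u/2)>y\big).$$
Integrating and then reversing time, we get
$$\mathbb E\sup_{u\le T}V(u)=1+\mathbb E\sup_{u\le T}(W(u)+u/2)=1+\frac T2+\mathbb E\sup_{u\le T}(W(u)-u/2)=\frac T2+O(1).$$

Group the cells into blocks of between $T$ and $2T$ consecutive cells. Within a block the levels are constant up to a factor $1+o(1)$. So the expected maximum of $\delta_nV(s_n)$ over a block is $1+O(1/T)+o(1)$ times the sum of $\delta_n\beta_n/n$ over that block.

As in (10), two cells $l,l'$ with largest levels $d,d'$ have maxima whose minimum has expectation at most $C\sqrt{dd'}\,e^{-|l-l'|/8}$. Summed over pairs of cells in different blocks, this is $O(\Sigma/T)$. Thus $\Lambda=(1+O(1/T)+o(1))\Sigma$. Let $T\to\infty$. ∎

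## Appendix B. Proof of Theorem 5

Sections A.5 and A.6 use the events only through (P1)–(P4), so we check these properties. Property (P4) involves one time, and (P3) was proved for two different classes.

For (P1) and (P2), freeze the weights at a time $n_0$ of largest level $\delta=e^{-\beta}$. Mark the resulting objects with a superscript $0$. Let $r\le\beta$, and let $k$ satisfy $\beta|\log(k/n_0)|\le r$. The positive parts of $Z_k$ and $Z_k^0$ differ by a factor of at most $e^{\kappa r/\beta}$, and so do their positive quantiles. Hence, for $\log(1/d)\sim\beta$,
$$\{Z^0_k>e^{2\kappa r/\beta}z_k^0(d)\}\subset A_k(d)\subset\{Z_k^0>e^{-2\kappa r/\beta}z_k^0(d)\}.$$
These factors move the threshold by $O(\kappa r)/\theta$.

In (P1), $r$ is bounded. By (4), the inclusions (5) then hold with $A^0$ in place of $\tilde A$, and we conclude as in the reduction step of Proposition 9.

In (P2), take $r=\beta\log(N/n)$. Iterating (4) gives $A_k(\delta)\subset A_k^0(\delta e^{o(1+r)})$ for $k\in\{n,N\}$. The logarithm of this new level is still $-(1+o(1))\beta$, so the proof of (P2) applies to the frozen class. It gives the bound $C\delta e^{o(1+r)}e^{-cr}\le C\delta e^{-cr/2}$, which is (P2). ∎
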